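# Single-Copy Entanglement Detection in Unknown Local Bases: A Poisson Limit at the Birthday Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Wei showed that a complete and sound single-copy entanglement detection protocol (EDP) needs $\Theta(d^{1/4})$ copies to tell a random bipartite pure state of dimension $d$ from a random product state. We determine what single-copy protocols can learn at this scale. Take any state of a fixed number of $n$-dimensional parties, rotated by Haar-random local unitaries. We prove that every adaptive single-copy protocol with $O(\sqrt n)$ copies can be simulated, with error $O(n^{-1/4})$, from one Poisson variable per party, whose mean depends on the state only through that party's purity. Counting repeated outcomes in a fixed product basis produces these variables. This gives the limiting trade-off between completeness and soundness for the Liu–Wei ensembles of fixed rank, and sharpens their bound to $(1.5779\ldots+o(1))\,d^{1/4}$. We also show that completeness cannot be dropped from the pure-state bound. If it only has to be nonzero, then in the limit of large $d$, soundness $1-\delta$ takes $\Theta(\log(1/\delta))$ copies as $\delta\to0$. The construction is a three-vector counterexample to an entangled version of Chollet's permanent inequality.

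**Introduction.** An experiment that tests for entanglement has finitely many copies of a state and can make mistakes. Liu and Wei [1] therefore asked two things of an EDP. It should announce entanglement reasonably often (completeness), and its announcements should usually be right (soundness). They found a task that a single observable solves as a criterion, but that costs $\Theta(d^{1/4})$ copies without quantum memory.

This order of growth is now well understood. The lower bound of Ref. [1] uses the learning trees of Ref. [2]. Beckey et al. [3] obtained it independently for product testing, and Akresh and Beckey [4] extended it to measurements with positive partial transposes (PPT) between copies. The upper bounds estimate a marginal purity from repeated outcomes in a random basis [5–7].

These arguments show that little can be learned well below the *birthday scale*, the square root of the local dimension. They do not say what can be learned at that scale, or which protocol is best there. A protocol may choose its bases adaptively, which matters for higher moments [8], and may use bases entangled across the parties. Does either resource help? What is the best soundness at a given completeness? Is completeness needed for the lower bound at all?

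We answer these questions in the limit of large dimension. Our main theorem reduces all adaptive single-copy protocols at the birthday scale to one classical experiment, uniformly over input states in unknown local bases. We use it to compute optimal constants. We then construct an example that breaks the lower bound when detections may be very rare.

**EDPs in unknown local bases.** There are $K$ parties of dimension $n$, and $d=n^K$. A *single-copy protocol* measures $T$ copies one after another and keeps only a classical record. Each measurement is an arbitrary finite POVM on one whole copy and may depend on earlier outcomes.

**Definition 1.** Given a protocol and a state $\rho$, let $P_\rho$ be the distribution of the record on input $U\rho U^\dagger$. Here $U=U_1\otimes\cdots\otimes U_K$ has independent Haar-random factors and is the same for all copies.

Let $\pi_{d,k}$ be the distribution of the $d$-dimensional marginal of a Haar-random vector in $\mathbb C^d\otimes\mathbb C^k$.

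**Definition 2** ([1]). Let $K=2$ and $k=r^2$. A state from $\pi^*_{d,k}$ is, with equal probability, a sample of $\pi_{d,k}$ or a product of two independent samples of $\pi_{n,r}$.

Suppose an EDP announces entanglement with probability $\alpha$ on the first half and $\beta$ on the second. For fixed $k$ and large $d$, the first half is almost surely entangled. The completeness is then $c=(\alpha+\beta)/2$ and the soundness is $\eta=\alpha/(\alpha+\beta)$.

**Fact 1** ([1]). For $\pi^*_{d,1}$, single-copy EDPs with $c=1/4$ and $\eta=5/6$ have sample complexity $\Theta(d^{1/4})$.

The lower bound proved in Ref. [1] is about $0.302\,d^{1/4}$. The inequality of Ref. [4] raises it to about $0.577\,d^{1/4}$.

**Poisson reduction.** Write $\mu=T(T-1)/2n$, and let $p_j=\operatorname{Tr}\rho_j^2$ be the purity of party $j$. Let $\mathcal P_\rho$ be the law of independent variables

$$N_j\sim\operatorname{Poi}\big(\mu(1+p_j)\big),\qquad j=1,\dots,K.$$

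**Theorem 1.** Fix $K\ge1$ and $C_0>0$, and let $T\le C_0\sqrt n$. There is a constant $C=C(K,C_0)$ with the following properties.

(a) Every single-copy protocol has a stochastic map $\mathcal K$ from $\mathbb N^K$ to records such that, for all states $\rho$,

$$\operatorname{TV}(P_\rho,\mathcal K\mathcal P_\rho)\le Cn^{-1/4}.$$

(b) Measure all copies in the computational basis, and count for each party the pairs of copies with equal outcomes. Under $P_\rho$, the law of these $K$ counts is within $Cn^{-1/4}$ of $\mathcal P_\rho$ in total variation, for all $\rho$.

The map $\mathcal K$ does not depend on $\rho$, and $\rho$ may have any rank. Coincidence counting is therefore asymptotically optimal, at this scale, for every decision problem that is invariant under local unitaries.

The proof is in Appendix B. Its main step shows that the likelihood ratio against the maximally mixed state is close in $L^1$ to

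$$e^{-\mu\sum_jp_j}\prod_{t=1}^T\Big(1+\sum_jp_jx_t^j\Big),\qquad x_t^j=\sum_{s<t}\operatorname{Tr}(\phi_s^j\phi_t^j).\tag{1}$$

Here $\phi_t^j$ is the marginal on party $j$ of the vector observed at step $t$. As in Ref. [9], a Gaussian prior gives a recursion for the likelihood ratio. The new ingredient is Lemma 2. In the Gram–Schmidt basis of the observed vectors, the posterior is a bosonic state with only $O(1)$ multiply occupied modes on average, whatever the protocol does. Once Eq. (1) is known, we read $x_t^j$ as the probability of a hidden coincidence at party $j$. The numbers of hidden coincidences form an approximately sufficient statistic.

**Corollary 1.** Under the assumptions of Theorem 1, $\operatorname{TV}(P_\rho,P_{\rho_1\otimes\cdots\otimes\rho_K})\le 2Cn^{-1/4}$ for every $\rho$.

At this scale an EDP thus sees no correlation between the parties. It can infer entanglement only through a promise, such as global purity.

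**The optimal trade-off.** For $\theta>1$ and $0<\beta<\alpha<1$, let $\lambda_*(\theta;\alpha,\beta)$ be the least $\lambda$ for which a randomized test accepts $\operatorname{Poi}(\lambda)$ with probability at least $\alpha$ and $\operatorname{Poi}(\theta\lambda)$ with probability at most $\beta$.

**Theorem 2.** Fix $k=r^2$, $\eta\in(1/2,1)$ and $0<c<1/(2\eta)$. For $\pi^*_{d,k}$, the least number of copies with which a single-copy EDP reaches completeness at least $c$ and soundness at least $\eta$ is

$$\big(\sqrt{\lambda_*}+o(1)\big)\,d^{1/4},\qquad \lambda_*=\lambda_*\big(1+1/r;\ 2c\eta,\ 2c(1-\eta)\big).$$

For the parameters of Fact 1, $\lambda_*$ is the root in $[2,3]$ of $e^{2\lambda}-20e^\lambda+24\lambda+36=0$, and $\sqrt{\lambda_*}=1.5779\ldots$

In the latter case the optimal protocol is simple. It announces entanglement if the parties see at most one coincidence in total, and tosses a biased coin if they see two. Appendix C gives the proof.

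**Dropping completeness.** Now let $k=1$ and allow the completeness to tend to zero. For measurements that are local to the parties, the question is governed by Chollet's inequality [10],

$$\operatorname{per}(A\circ B)\le\operatorname{per}A\,\operatorname{per}B\qquad(A,B\succeq0),\tag{2}$$

where $\circ$ is the entrywise product. A proof is given in the recent preprint [11]. We use Eq. (2) only in part (b) below.

**Proposition 1.** Fix $\eta\in(1/2,1)$. A single-copy EDP for $\pi^*_{d,1}$ with soundness at least $\eta$ needs $\big(\sqrt{\ln[\eta/(1-\eta)]}-o(1)\big)d^{1/4}$ copies in either of the following cases:

(a) its completeness is $\omega(d^{-1/2})$;

(b) its completeness is nonzero and all its POVM elements are separable between the two parties.

Coincidence counting attains this constant with completeness $\Theta(1)$.

Since entangled bases give no advantage in Theorem 1, one might expect (b) to hold for them too. It does not. Let $R_T$ be the limit, as $d\to\infty$, of the largest odds $\eta/(1-\eta)$ of a single-copy EDP for $\pi^*_{d,1}$ with $T$ copies and nonzero completeness.

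**Theorem 3.** The limit exists, $R_1=R_2=1$, and there is a universal constant $C_1$ such that

$$(874/871)^{\lfloor T/3\rfloor}\le R_T\le C_1^T.$$

In particular, $1407$ copies give soundness at least $5/6$ for all large $d$.

The protocol is nonadaptive and has completeness $\Theta(d^{-T})$, so it marks the limit of the lower bound and has no practical use. It exploits the identity $X_{00}X_{11}=X_{01}X_{10}$, which the amplitudes of product states satisfy. Both results are proved in Appendix D.

**Discussion.** Theorem 2 shows that the bound of Ref. [1] can be raised to the cost of coincidence counting and no further. The same reduction gives the optimal constants for the multipartite ensemble of Ref. [1] and for worst-case bipartite product testing (Corollary 2 in Appendix C).

Several questions remain open. Theorem 1 uses the order in which copies are measured, and we make no corresponding claim for separable or PPT measurements on all copies. Theorem 2 keeps $k$ fixed. We also do not know the smallest completeness for which the bound of Proposition 1(a) holds. Our results only place it between two inverse powers of $d$.

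## Appendix A: Notation and Auxiliary Lemmas

We write $\phi=|\phi\rangle\langle\phi|$, and $M^J$ for the marginal of $M$ on a set $J$ of parties. The positive part of a number or Hermitian operator is $(\cdot)_+$.

Every POVM can be refined to rank one. Private randomness can be fixed, because our bounds are uniform over protocols. A record $l$ then specifies unit vectors $\phi_1,\dots,\phi_T$. Let $Q$ be its distribution for the maximally mixed input. On input $\sigma$, the record has probability $Q(l)\prod_t d\operatorname{Tr}(\phi_t\sigma)$. Normalization of the POVMs reads

$$\mathbb E_Q[\phi_t\mid\text{past}]=I/d.\tag{A1}$$

For polynomials in independent standard complex Gaussians $z_i$, put $\langle f,f'\rangle=\mathbb E\bar ff'$. The monomials $z^m/\sqrt{m!}$ are orthonormal, and $\partial_i$ is the adjoint of multiplication by $z_i$.

Let $g_1,\dots,g_K$ be independent standard complex Gaussian vectors. Put $g_J=\bigotimes_{j\in J}g_j$ and $g=g_{[K]}$. For $M_1,\dots,M_t\succeq0$, define

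$$F=\prod_{s\le t}\langle g|M_s|g\rangle,\qquad Z(M_1,\dots,M_t)=\mathbb EF.$$

**Lemma 1.** There are operators $G^J\succeq0$ with $\operatorname{Tr}G^J=t^{|J|}\,\mathbb EF$ and $G^\emptyset=\mathbb EF$ such that, for every $J_0\subseteq[K]$,

$$\mathbb E\big[F\,|g_{J_0}\rangle\langle g_{J_0}|\big]=\sum_{J\subseteq J_0}G^J\otimes I_{J_0\setminus J}.\tag{A2}$$

Consequently, for $M\succeq0$,

$$Z(M_1,\dots,M_t,M)=\sum_J\operatorname{Tr}(M^JG^J)\ge Z(M_1,\dots,M_t)\operatorname{Tr}M.\tag{A3}$$

*Proof.* By linearity, assume $F=|f|^2$ with $f$ homogeneous of degree $t$ in each $g_j$. The $(\mathbf i,\mathbf k)$ entry of the left side of (A2) is

$$\Big\langle f,\prod_{j\in J_0}\big(\delta_{i_jk_j}+g_{j,i_j}\partial_{j,k_j}\big)f\Big\rangle.$$

Expanding the product gives (A2), where $G^J$ is the Gram matrix of the derivatives of $f$ taken once in each party of $J$. Euler's identity gives its trace. ∎

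The inequality in (A3) is a case of Bombieri's inequality [12], and it underlies the lower bounds of Refs. [1–3]. We need the terms that it discards.

**Lemma 2.** Let $v_1,\dots,v_t$, with $t\le T$, be an adapted sequence of random vectors in a space of dimension at least $t$. Suppose that each $\mathbb E[v_sv_s^\dagger\mid\text{past}]$ has trace $1$ and norm at most $1/n$. Put

$$f=\prod_{s\le t}\langle v_s|z\rangle,\qquad Z=\|f\|^2,\qquad G_{ik}=\langle\partial_if,\partial_kf\rangle,\qquad \hat v_s=v_s/\|v_s\|.$$

Then

$$\mathbb E\Big\|G-Z\sum_s\hat v_s\hat v_s^\dagger\Big\|_1\le10e^{2\mu}\sqrt t.$$

*Proof.* Choose orthonormal vectors $e_1,\dots,e_t$ successively so that $v_s=u_s+a_se_s$ with $u_s\in\operatorname{span}(e_1,\dots,e_{s-1})$. If $v_s=0$, set $\hat v_s=e_s$. Let $f_s,Z_s,G_s$ refer to the first $s$ vectors. Then $f_s$ is homogeneous of degree $s$ in the variables $y_i=\langle e_i|z\rangle$, $i\le s$. By Lemma 1,

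$$Z_{s+1}=\|v_{s+1}\|^2Z_s+\langle v_{s+1}|G_s|v_{s+1}\rangle,\qquad \mathbb E[Z_{s+1}\mid\text{past}]\le(1+s/n)Z_s.\tag{A4}$$

In particular, $\mathbb EZ\le e^\mu$.

*Repeated variables.* Let $\mathcal X$ multiply the monomial $y^m$ by $\sum_i(m_i-1)_+$. For a monomial of degree $s$ in $s$ variables, this is also the number of absent variables. Put $\Delta_s=\langle f_s,\mathcal Xf_s\rangle$. The two terms of

$$f_{s+1}=\bar a_{s+1}y_{s+1}f_s+\langle u_{s+1}|z\rangle f_s$$

share no monomial. The first contributes $|a_{s+1}|^2\Delta_s$ to $\Delta_{s+1}$. The second contributes a positive semidefinite form in $v_{s+1}$ that is determined by the past. Its trace is

$$\sum_{i\le s}\langle y_if_s,\mathcal Xy_if_s\rangle\le2s(\Delta_s+Z_s),$$

because multiplication by $y_i$ raises $\mathcal X$ by at most one and $\sum_{i\le s}(m_i+1)=2s$. Together with (A4), this gives

$$\mathbb E[\Delta_{s+1}+Z_{s+1}\mid\text{past}]\le(1+3s/n)(\Delta_s+Z_s).$$

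Hence $\Delta=\Delta_t$ satisfies $\mathbb E\Delta\le e^{3\mu}$.

*Comparison with a projector.* Let $\Pi=\sum_se_se_s^\dagger$. The operator $G$ is supported on its range. Split $\partial/\partial y_i=b_i+c_i$, where $b_i$ acts only on monomials with $m_i=1$ and $c_i$ only on those with $m_i\ge2$. For $w=\sum_iw_ie_i$, put $Bw=\sum_iw_ib_if$ and $Cw=\sum_iw_ic_if$. Then $G=(B+C)^\dagger(B+C)$, and

$$\|B\|_2^2\le\|B+C\|_2^2=tZ,\qquad\|C\|_2^2\le2\Delta.$$

It follows that $\|G-B^\dagger B\|_1\le2\sqrt{2tZ\Delta}$.

We have $[b_i^\dagger,b_k]=0$ for $i\ne k$ and $[b_i^\dagger,b_i]\preceq I$. Therefore

$$\|Bw\|^2\le Z\|w\|^2+\Big\|\sum_i\bar w_ib_i^\dagger f\Big\|^2.$$

The last form has trace $\Delta$, because $b_ib_i^\dagger$ projects onto $m_i=0$. Since $\Delta\le tZ$, we get $\operatorname{Tr}(G-Z\Pi)_+\le4\sqrt{tZ\Delta}$. The operator $G-Z\Pi$ is traceless, so Cauchy–Schwarz gives

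$$\mathbb E\|G-Z\Pi\|_1\le8e^{2\mu}\sqrt t.$$

*Return to the observed vectors.* Put $h_s=1-|\langle e_s|\hat v_s\rangle|^2$, so that $\|e_se_s^\dagger-\hat v_s\hat v_s^\dagger\|_1=2\sqrt{h_s}$. By (A4),

$$h_sZ_s\le\|u_s\|^2Z_{s-1}+\langle v_s|G_{s-1}|v_s\rangle.$$

The conditional mean of the right side is at most $2(s-1)Z_{s-1}/n$. Applying (A4) to the other steps gives $\sum_s\mathbb E[h_sZ]\le2\mu e^\mu$. Thus

$$\mathbb E\Big[Z\sum_s2\sqrt{h_s}\Big]\le2e^\mu\sqrt{2\mu t}\le2e^{2\mu}\sqrt t.$$

The triangle inequality completes the proof. ∎

## Appendix B: Proof of the Poisson Reduction

Implied constants depend only on $K$ and $C_0$, and we may assume that $n$ is large. Put $p=\sum_jp_j$ and $L(l)=P_\rho(l)/Q(l)$.

**Step 1: Gaussian matrices.** Let $\Gamma=\bigotimes_j\Gamma_j$, where the $\Gamma_j$ are independent standard complex Gaussian $n\times n$ matrices. Let $g_j\in\mathbb C^n\otimes\mathbb C^n$ be the vectorization of $\Gamma_j$. Then

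$$\operatorname{Tr}(\phi_t\Gamma\rho\Gamma^\dagger)=\langle g|M_t|g\rangle,\qquad M_t=\phi_t\otimes\rho^{\mathsf T}.$$

Put $Z_t=Z(M_1,\dots,M_t)$. We claim that

$$\mathbb E_Q|Z_T-e^{\mu p}L|=O(n^{-1/4}).\tag{B1}$$

Let $W_\pi$ permute the $T$ copies of one party. Wick's formula reads

$$\mathbb E\,\Gamma_j^{\otimes T}Y\Gamma_j^{\dagger\otimes T}=\sum_\pi\operatorname{Tr}(W_\pi^{-1}Y)\,W_\pi.$$

This is unchanged if $Y$ is first Haar-twirled, which makes $Y$ a combination of permutations. On such operators the map is multiplication by

$$\sum_\pi n^{\operatorname{cyc}(\pi)}W_\pi=\prod_t(n+J_t),\qquad J_t=\sum_{s<t}W_{(st)}.$$

This is Jucys's identity, and the $J_t$ commute [13]. Hence

$$\mathbb E(\Gamma\rho\Gamma^\dagger)^{\otimes T}=d^T\Omega\bar\rho,\qquad\bar\rho=\mathbb E(U\rho U^\dagger)^{\otimes T},\qquad\Omega=\prod_{j,t}\big(I+J_t^{(j)}/n\big).$$

Put $H=n^{-1}\sum_{j,t}J_t^{(j)}$. Since $\|J_t\|\le t-1$, we have $\|H\|\le K\mu$ and $\|\Omega-e^H\|=O(T^3/n^2)$.

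The operator $H$ commutes with $U^{\otimes T}$, so it has the same distribution in $\bar\rho$ as in $\rho^{\otimes T}$. Its mean is $\mu p$. Its variance is $O(T^3/n^2)$, because swaps of disjoint pairs of copies are uncorrelated. Therefore

$$\|(\Omega-e^{\mu p})\bar\rho\|_1\le\big(\operatorname{Tr}[(\Omega-e^{\mu p})^2\bar\rho]\big)^{1/2}=O(n^{-1/4}).$$

Applying the POVM $\{d^TQ(l)\bigotimes_t\phi_t\}_l$ proves (B1).

**Step 2: The posterior.** Let $G_t^J$ be the operators of Lemma 1 for $M_1,\dots,M_t$. We claim that, for each party $j$,

$$\mathbb E_Q\Big\|G_t^j-Z_t\sum_{s\le t}M_s^j\Big\|_1=O(\sqrt T).\tag{B2}$$

By (A1), the conditional mean of $M_t$ is $\tau=(I/d)\otimes\rho^{\mathsf T}$, and $\tau^J\preceq n^{-|J|}I$. Let $\zeta_t=Z(\tau,\dots,\tau)$ with $t$ arguments, and let $Z_{t\setminus s}$ be $Z_t$ with $M_s$ omitted. Conditioning backwards in time and using multilinearity and (A3), we get

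$$\mathbb E_QZ_t=\zeta_t,\qquad\mathbb E_QZ_{t\setminus s}=\zeta_{t-1},\qquad\zeta_t\le\Big(1+\frac{t-1}n\Big)^K\zeta_{t-1}\le e^{K\mu}.\tag{B3}$$

Fix $h=g_{[K]\setminus j}$. Given the record, draw independent vectors $v_s$ from the spectral decompositions of the operators $\langle h|M_s|h\rangle$, scaled so that $\mathbb E\,v_sv_s^\dagger=\langle h|M_s|h\rangle$. Under $Q$, the mean of $v_sv_s^\dagger$ given the earlier outcomes and vectors is $\langle h|\tau|h\rangle$. This operator has the form $(I/n)\otimes\sigma_h$ with $\sigma_h\succeq0$. If its trace is $\kappa(h)$, its norm is at most $\kappa(h)/n$. Lemma 2 therefore applies to the vectors $v_s/\sqrt{\kappa(h)}$.

Let $Z(v)$ and $G(v)$ be the quantities of Lemma 2 for the unscaled vectors. Their averages over $h$ and $v$ are $Z_t$ and $G_t^j$. Also $\mathbb E_h\kappa(h)^t\le e^{(K-1)\mu}$, by the bound in (B3) for $K-1$ parties. Hence

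$$\mathbb E_Q\|G_t^j-Y\|_1=O(\sqrt T),\qquad Y=\mathbb E_{h,v}\Big[Z(v)\sum_s\hat v_s\hat v_s^\dagger\Big].$$

It remains to identify $Y$. By (A3), $Z(v)\ge\|v_s\|^2Z(v_{\setminus s})$. Let $F_{\setminus s}$ be $F$ without its $s$th factor. Then

$$Y\succeq\sum_s\mathbb E_g\big[F_{\setminus s}\langle h|M_s|h\rangle\big]\succeq\sum_sZ_{t\setminus s}M_s^j.$$

The second step uses $\mathbb E[F_{\setminus s}|h\rangle\langle h|]\succeq Z_{t\setminus s}I$, which follows from (A2).

Both $Y$ and $Z_t\sum_sM_s^j$ dominate the right side, and both have trace $tZ_t$. The trace norm of their difference is thus at most $2\sum_s(Z_t-Z_{t\setminus s})$. By (B3), this has mean $2t(\zeta_t-\zeta_{t-1})=O(1)$, which proves (B2).

**Step 3: The product formula.** We have $\sum_{s\le t}\operatorname{Tr}(M_{t+1}^jM_s^j)=p_jx_{t+1}^j$. So (A3) becomes

$$Z_{t+1}=Z_t\Big(1+\sum_jp_jx_{t+1}^j\Big)+\varepsilon_t.$$

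A Hermitian operator $V$ that is determined by the past satisfies

$$\mathbb E_Q\big[\,|\operatorname{Tr}(M_{t+1}^JV)|\ \big|\ \text{past}\big]\le n^{-|J|}\|V\|_1.$$

By (B2), the terms with $|J|=1$ contribute $O(\sqrt T/n)$ to $\mathbb E_Q|\varepsilon_t|$. Those with $|J|\ge2$ contribute $O(T^2/n^2)$. Moreover,

$$\mathbb E_Q[x_t^j\mid\text{past}]=m_t:=(t-1)/n,\qquad\sum_tm_t=\mu.\tag{B4}$$

Later steps therefore amplify the mean of each error by at most $e^{K\mu}$. Summing the $T$ errors and using (B1) gives

$$\mathbb E_Q\Big|L-e^{-\mu p}\prod_t\Big(1+\sum_jp_jx_t^j\Big)\Big|=O(n^{-1/4}).\tag{B5}$$

**Step 4: The overlaps are almost probabilities.** Put $x_t=\sum_jx_t^j$ and $\delta_t=\mathbb E_Q[(x_t-1)_+\mid\text{past}]$. We claim that

$$\mathbb E_Q\delta_t^2=O(T/n^2).\tag{B6}$$

Let $S^j=\sum_{s<t}\phi_s^j$ act on party $j$. These operators commute, and $x_t=\langle\phi_t|\sum_jS^j|\phi_t\rangle$. Numbers $y_j\ge0$ satisfy

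$$\Big(\sum_jy_j-1\Big)_+\le\sum_j(y_j-1)_++\sum_{i<j}y_iy_j,$$

as follows from Bonferroni's inequality applied to $\min(y_j,1)$. With (A1), this gives

$$\delta_t\le\frac1d\operatorname{Tr}\Big(\sum_jS^j-I\Big)_+\le\frac1n\sum_j\operatorname{Tr}(S^j-I)_++\frac{K^2T^2}{n^2},$$

where the last traces are over a single party.

The block matrix with entries $(\phi_s^j)^{1/2}(\phi_{s'}^j)^{1/2}$ has the same nonzero spectrum as $S^j$. Its diagonal blocks are at most $I$. Its off-diagonal part has squared Hilbert–Schmidt norm $2\sum_{s<t}x_s^j$. At most $T$ of its eigenvalues exceed $1$. Testing against the projector onto those eigenvalues yields

$$\operatorname{Tr}(S^j-I)_+\le\Big(2T\sum_{s<t}x_s^j\Big)^{1/2}.$$

Now (B4) proves (B6).

**Step 5: The simulator.** Attach a mark $\chi_t\in\{0,1,\dots,K\}$ to each step. Let $N_j$ count the marks equal to $j$, and put $|N|=\sum_{j\ge1}N_j$. Define a signed measure

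$$\nu(l,\chi)=Q(l)\prod_tw_t(\chi_t),\qquad w_t(0)=1-x_t,\quad w_t(j)=x_t^j.$$

Define a probability measure $\tilde\nu$ in the same way, with $x_t^j$ replaced by $x_t^j/\max(1,x_t)$. Neither measure depends on $\rho$. By (B4), $\mathbb E_{\tilde\nu}4^{|N|}\le e^{3K\mu}$.

Telescope $\nu-\tilde\nu$, using truncated weights before step $t$ and untruncated weights after it. Sum absolute values, with a factor $2$ for each nonzero mark. Step $t$ contributes $3(x_t-1)_+$. Each later step $s$ contributes at most $1+3x_s$, and the product of these factors has conditional mean at most $e^{3K\mu}$. Cauchy–Schwarz and (B6) give

$$\sum_{l,\chi}2^{|N|}\,|\nu-\tilde\nu|\le3e^{9K\mu/2}\sum_t(\mathbb E_Q\delta_t^2)^{1/2}=O(n^{-1/4}).\tag{B7}$$

Put $V_\rho=e^{-\mu p}\prod_j(1+p_j)^{N_j}\le2^{|N|}$. By (B5), the record marginal of $V_\rho\nu$ is within $O(n^{-1/4})$ of $P_\rho$. By (B4), its $N$-marginal has generating function

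$$e^{-\mu p}\prod_t(1+m_tu),\qquad u=\sum_j\big((1+p_j)z_j-1\big).$$

The generating function of $\mathcal P_\rho$ is $e^{-\mu p}e^{\mu u}$. The $\ell^1$ norm of coefficients is submultiplicative and $\|u\|_1\le3K$. The two functions therefore differ by $O(\sum_tm_t^2)=O(n^{-1/2})$ in that norm. By (B7), the record marginal and the $N$-marginal of $V_\rho\tilde\nu$ are within $O(n^{-1/4})$ of $P_\rho$ and $\mathcal P_\rho$, respectively.

Let $\mathcal K(\cdot\mid N)$ be the conditional law of the record under $\tilde\nu$, chosen arbitrarily when $\tilde\nu(N)=0$. Since $V_\rho$ depends only on $N$, the map $\mathcal K$ sends the $N$-marginal of $V_\rho\tilde\nu$ exactly to its record marginal. Stochastic maps contract $\ell^1$ distance, so part (a) follows.

For part (b), $x_t^j$ is the number of earlier copies with the same outcome at party $j$. The event that some $x_t\ge2$ has $Q$-probability $O(T^3/n^2)$. By Cauchy–Schwarz, its mass under $V_\rho\tilde\nu$ is $O(n^{-1/4})$. Outside this event, $N_j$ equals the coincidence count of party $j$. The two marginal estimates now give (b). ∎

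## Appendix C: Optimal Constants and Generalization

*Proof of Theorem 2.* Let $F_\lambda$ be the distribution function of $\operatorname{Poi}(\lambda)$, and let $m$ be the least integer with $F_\lambda(m)\ge\alpha$. Consider tests that accept $\operatorname{Poi}(\lambda)$ with probability at least $\alpha$. By the Neyman–Pearson lemma, their least probability of accepting $\operatorname{Poi}(\theta\lambda)$ is

$$B_\lambda(\alpha)=F_{\theta\lambda}(m-1)+\theta^me^{-(\theta-1)\lambda}\big[\alpha-F_\lambda(m-1)\big].$$

It is attained by accepting values below $m$ and randomizing at $m$.

This function is jointly continuous. Wherever $m$ is locally constant, its $\lambda$-derivative is $-(\theta-1)$ times its second term, which is positive. So $B_\lambda(\alpha)$ decreases strictly from $\alpha$ to $0$, and $\lambda_*$ is the unique solution of $B_\lambda(\alpha)=\beta$.

For $k\le(n-1)^2$, a random $k$-dimensional subspace almost surely contains no product vector. The first half of $\pi^*_{d,k}$ is then entangled. Both halves are invariant under local unitaries, so their record distributions are averages of $P_\rho$.

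The mean purity under $\pi_{a,b}$ is $(a+b)/(ab+1)$ [14]. Hence $\mathbb Ep_j=O(1/n)$ on the entangled half. On the separable half $p_j\ge1/r$, so $\mathbb E|p_j-1/r|=O(1/n)$. Recall that $\operatorname{TV}(\operatorname{Poi}(x),\operatorname{Poi}(y))\le|x-y|$.

For $T=O(\sqrt n)$, Theorem 1 now reduces the task, with error $o(1)$, to two independent Poisson variables with common mean $\mu$ or $(1+1/r)\mu$. Their sum is sufficient. It has law $\operatorname{Poi}(\lambda)$ or $\operatorname{Poi}(\theta\lambda)$, where $\lambda=T(T-1)/\sqrt d$ and $\theta=1+1/r$.

Put $\alpha=2c\eta$ and $\beta=2c(1-\eta)$. Randomly withholding announcements lowers the completeness without changing the soundness. An admissible EDP therefore yields one that accepts the first half with probability at least $\alpha$ and the second with probability at most $\beta$.

If $\lambda\le\lambda_*-\epsilon$ for a fixed $\epsilon>0$, strict monotonicity and continuity rule this out for large $d$. If $\lambda\to\lambda_*+\epsilon$, choose $\alpha'>\alpha$ with $B_{\lambda_*+\epsilon}(\alpha')<\beta$ and apply the corresponding test to the coincidence count. For large $d$ it accepts the first half with probability above $\alpha$ and the second with probability below $\beta$. Mixing it with the two constant tests gives exactly $\alpha$ and $\beta$.

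For Fact 1 we have $\theta=2$, $\alpha=5/12$ and $\beta=1/12$. Near $\lambda=2.49$ we have $m=2$, so

$$B_\lambda(5/12)=\tfrac53e^{-\lambda}-(3+2\lambda)e^{-2\lambda}.$$

Setting this equal to $1/12$ gives the stated equation, with root $\lambda_*=2.4898\ldots$ ∎

**Corollary 2.** The following hold for single-copy protocols as $d\to\infty$.

(a) Fix $K\ge2$. Let the input be, with equal probability, a Haar-random pure state or a product of $K$ independent Haar-random pure states. For $c,\eta$ as in Theorem 2, the sample complexity is $(\sqrt{2\lambda_*/K}+o(1))\,d^{1/(2K)}$, where $\lambda_*=\lambda_*(2;2c\eta,2c(1-\eta))$.

(b) Fix $0<\epsilon\le1/\sqrt2$ and put $q=1+(1-\epsilon^2)^2+\epsilon^4$. Consider deciding, with worst-case error at most $1/3$, whether a pure state on $\mathbb C^n\otimes\mathbb C^n$ is a product or is $\epsilon$-far in trace distance from all pure products. The sample complexity is $(\sqrt{\lambda_*/q}+o(1))\,d^{1/4}$, where $\lambda_*=\lambda_*(2/q;2/3,1/3)$.

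*Proof.* Part (a) is the preceding proof with $\lambda=K\mu$.

In (b), the largest Schmidt weight of a far state is at most $1-\epsilon^2$. Its marginal purity is thus at most $q-1$, with equality for weights $(1-\epsilon^2,\epsilon^2)$. The total Poisson mean is at most $2q\mu$ for far states and equals $4\mu$ for product states. Theorem 1(a), applied to the extremal far state, gives the lower bound. For the upper bound, measure in a random product basis and use the threshold test, whose acceptance probability decreases with the mean. ∎

## Appendix D: Rare Detections

Let $K=2$ and $k=1$, and write $x^{(T)}=x(x+1)\cdots(x+T-1)$. The probabilities of a record on the two halves are

$$P_{\rm ent}(l)=Q(l)\frac{d^T}{d^{(T)}}Z_{\rm ent},\qquad P_{\rm sep}(l)=Q(l)\Big(\frac{n^T}{n^{(T)}}\Big)^2Z_{\rm sep}.\tag{D1}$$

Each $Z$ is the mean of $\prod_t|\langle\phi_t|X\rangle|^2$. For $Z_{\rm ent}$, the tensor $X$ is standard complex Gaussian. For $Z_{\rm sep}$, it is $a\otimes b$ with $a,b$ independent standard complex Gaussian vectors. Both means are at least $1$ by (A3). By Wick's formula, $Z_{\rm ent}$ is the permanent of the Gram matrix of the $\phi_t$.

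*Proof of Proposition 1.* Equation (D1) gives $P_{\rm sep}\ge e^{-2\mu}Q$ and $\operatorname{TV}(P_{\rm ent},Q)\le T^2/2d$, as in Ref. [1]. Hence

$$\alpha\le e^{2\mu}\beta+T^2/2d.$$

Soundness requires $\beta\le\alpha(1-\eta)/\eta$. If $2\mu$ stays below $\ln[\eta/(1-\eta)]$ by a fixed amount, it follows that $c\le\alpha=O(d^{-1/2})$. This proves (a).

In (b), refine the POVMs so that $\phi_t=a_t\otimes b_t$. Let $A,B$ be the Gram matrices of the $a_t$ and the $b_t$. Then $Z_{\rm ent}=\operatorname{per}(A\circ B)$ and $Z_{\rm sep}=\operatorname{per}A\operatorname{per}B$. Equation (2) gives $\alpha\le e^{2\mu}\beta$, which proves (b).

Finally, announce entanglement when there is no coincidence. Theorem 1(b) gives $\alpha=e^{-2\mu}+o(1)$ and $\beta=e^{-4\mu}+o(1)$, which matches the bound. ∎

*Proof of Theorem 3.* The odds of an EDP are at most the largest ratio $P_{\rm ent}(l)/P_{\rm sep}(l)$. Any such ratio is realized by measuring $\{\phi_t,I-\phi_t\}$ and announcing entanglement only if every first outcome occurs. For fixed $T$, the ratio of the dimension factors in (D1) tends to $1$. The maximum of $Z_{\rm ent}/Z_{\rm sep}$ does not decrease with $n$. So $R_T$ is the supremum of this ratio over all dimensions and vectors. The ratio does not depend on how the vectors are normalized.

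For $T=1$ the ratio is $1$. For $T=2$,

$$Z_{\rm sep}=Z_{\rm ent}+\operatorname{Tr}(\phi_1^1\phi_2^1)+\operatorname{Tr}(\phi_1^2\phi_2^2),$$

where superscripts label the parties. Hence $R_2=1$.

*The example.* Let $\omega=e^{2\pi i/3}$, and put

$$Y=\sqrt{22/m}\sum_{i=2}^{m+1}X_{ii},\qquad S=X_{00}+X_{11},\qquad U=X_{01},\qquad V=X_{10}.$$

Define three vectors by

$$\langle\phi_t|X\rangle=Y+S+\sqrt2\,(\omega^tU+\omega^{-t}V),\qquad t=1,2,3.$$

The product of the three forms is $Y^3+f_1Y^2+f_2Y+f_3$, where

$$f_1=3S,\qquad f_2=3(S^2-2UV),\qquad f_3=S^3-6SUV+2\sqrt2\,(U^3+V^3).$$

When $X=a\otimes b$ we have $UV=X_{00}X_{11}$, so

$$f_2=3(X_{00}^2+X_{11}^2),\qquad f_3=X_{00}^3+X_{11}^3-3SX_{00}X_{11}+2\sqrt2\,(U^3+V^3).$$

Orthogonality of Gaussian monomials gives the following squared norms.

| Model | $f_1$ | $f_2$ | $f_3$ |
|---|---|---|---|
| Gaussian $X$ | 18 | 108 | 216 |
| $X=a\otimes b$ | 18 | 72 | 720 |

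In both models $Y$ is circularly symmetric and independent of the $f_i$. The moment $\mathbb E|Y|^{2i}$ equals $i!\,22^i$ in the first model and $i!\,22^im^{(i)}/m^i$ in the second. Therefore, as $m\to\infty$,

$$Z_{\rm ent}=6\cdot22^3+2\cdot22^2\cdot18+22\cdot108+216=83904,$$

$$Z_{\rm sep}\to6\cdot22^3+2\cdot22^2\cdot18+22\cdot72+720=83616.$$

The ratio tends to $874/871$. Thus the inequality $Z_{\rm ent}\le Z_{\rm sep}$, which is Eq. (2) for product vectors, fails for entangled vectors.

Triples supported on disjoint sets of local basis vectors involve independent variables in both models, so their ratios multiply. This proves the lower bound on $R_T$. Since $(874/871)^{469}>5$, soundness $5/6$ is reached with $3\cdot469=1407$ copies.

*The upper bound.* Let the state $\sigma$ maximize $\prod_t\langle\phi_t|\sigma|\phi_t\rangle$, and put $q_t=T\langle\phi_t|\sigma|\phi_t\rangle>0$. First-order optimality gives $\sum_t\phi_t/q_t\preceq I$. The Gram matrix $A$ of the vectors $|\phi_t\rangle/\sqrt{q_t}$ then satisfies $A\preceq I$. Its permanent is an expectation value of $A^{\otimes T}$ in a unit vector, so it is at most $1$. Hence $Z_{\rm ent}\le\prod_tq_t$. This is the relaxation of Ref. [15].

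To bound $Z_{\rm sep}$ we use the Gibbs variational principle, as Ref. [16] does for permanents. For any law $\xi$ of $(a,b)$,

$$\ln Z_{\rm sep}\ge\sum_t\mathbb E_\xi\ln|\langle\phi_t|a\otimes b\rangle|^2-D(\xi),$$

where $D$ is the relative entropy to the standard Gaussian law.

Let $\Psi$ be a complex Gaussian $n\times n$ matrix with covariance $T\sigma$. Let $a,b_0$ be standard Gaussian vectors, with all three independent, and set $b=b_0+\Psi^{\mathsf T}\bar a$. Given $\Psi$, the relative entropy is $\|\Psi\|_2^2$. By convexity, $D(\xi)\le T$. Since $\mathbb E[a\otimes b\mid\Psi]=\Psi$, we also have $\mathbb E_\xi|\langle\phi_t|a\otimes b\rangle|^2\ge q_t$.

The Carbery–Wright inequality [17] states that a nonzero real polynomial $f$ of degree at most three in Gaussian variables satisfies $\Pr[|f|\le\epsilon\|f\|_2]\le C'\epsilon^{1/3}$, with $C'$ universal. Apply it to whichever of the real and imaginary parts of $\langle\phi_t|a\otimes b\rangle$ has the larger second moment. Integrating the tail gives

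$$\mathbb E_\xi\ln|\langle\phi_t|a\otimes b\rangle|^2\ge\ln q_t-C''$$

with $C''$ universal. Hence $Z_{\rm sep}\ge e^{-(C''+1)T}\prod_tq_t\ge e^{-(C''+1)T}Z_{\rm ent}$. ∎
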